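# ON THE SUPERLINEAR SOLUTION OF NONSMOOTH GENERALIZED EQUATIONS OF HILBERT–SCHMIDT TYPE FOR ALMOST ALL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized equations $F(x)+G(x)\ni y$ in a separable Hilbert space which a resolvent of the maximal monotone operator $G$ reduces to a contraction of Hilbert–Schmidt type. No differentiability or semismoothness is assumed. Let $y$ have independent uniform coordinates whose ranges decay at most polynomially. Then, almost surely, a randomized quasi-Newton method has error at most $(\Gamma N^{-1/2}\ln^4N)^N$ after $N$ evaluations, and the mean of $\ln\Gamma$ is bounded independently of the dimension. Up to the logarithm, this is the classical Krylov rate for linear equations. The exponent $1/2$ is optimal, and it cannot in general be reached if the singular values involved decay like $j^{-\alpha}$ with $\alpha<1/2$. Applications include coercive elliptic variational inequalities with arbitrary convex constraints in up to three space dimensions.

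2020 *Mathematics Subject Classification*: 65J15, 47H05, 65K15, 65Y20.

*Key words and phrases*: Hilbert space, generalized equation, quasi-Newton method, superlinear convergence, mesh independence, quantitative differentiation.

**1. Introduction.** Let $H$ be a real separable Hilbert space, $F$ a Lipschitz operator and $G$ a maximal monotone operator on $H$. We ask how fast a solution of

$$F(x)+G(x)\ni y \tag{1}$$

can be computed when nothing is known about the fine structure of $F$ and $G$. Uko [16] and Argyros [1] apply Newton's method

$$F'(x_n)x_{n+1}+G(x_{n+1})\ni y+F'(x_n)x_n-F(x_n). \tag{2}$$

Their theorems need no smoothness of $G$. However, $F$ must be smooth, and every step is a new inclusion which may be as hard as (1). This remains true of recent inexact versions [10].

Often only one fixed resolvent $J=(M+G)^{-1}$, with $M$ linear, is available. The substitution $x=J(z)$ turns (1) into

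$$z=y+T(z),\qquad T=(M-F)\circ J. \tag{3}$$

For $M=F'(x_0)$, successive substitution in (3) is the modified Newton method. The center-Lipschitz condition of [1] makes it a local contraction, so it converges linearly. We measure cost by the number $N$ of evaluations of $T$.

If $T$ is linear and Hilbert–Schmidt, Krylov methods have error $(C/\sqrt N)^N$, whatever the dimension (Winther [17], Moret [11]). The superlinear results for nonlinear $T$ that we know of assume a Lipschitz derivative [6], [9], semismoothness [7], or a differentiability property at the solution [2], [15]. For general maximal monotone operators, Rockafellar [13] proves generic linear convergence of proximal iterations. In the worst case, even scalar contractions need order $\ln(1/\varepsilon)$ evaluations for accuracy $\varepsilon$ [14].

In finite dimensions, Rademacher's theorem supplies a derivative at the solution for almost every $y$. It gives neither a rate nor a bound that survives as the dimension grows.

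We prove that the Krylov rate persists, up to a logarithm, without linearity or smoothness. We assume that $T$ is a contraction of Hilbert–Schmidt type in the sense of (5) below. An example is a contraction $K\circ\Phi$ with $K$ Hilbert–Schmidt and $\Phi$ any Lipschitz map. "Almost every" refers to the product measures (6). Our results are as follows:

- (a) an explicit method converges for every $y$, and for almost every $y$ it reaches accuracy $\varepsilon$ within $(2+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ evaluations;
- (b) the same count holds in the mean, uniformly over all problems and dimensions with the same constants in (5), (6) and the same bound on the initial residual;
- (c) no method using local information about $T$ can lower the constant $2$;
- (d) the count in (a) fails in general if the singular values of $K$ decay like $j^{-\alpha}$ with $\alpha<1/2$.

Statement (b) is a mesh independence principle of the kind mentioned in [1, Remark 6].

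Several tools are borrowed. Lemma 1 is a perceptron mistake bound [5] with a dyadic representation of a moving target (compare [18]); Jacobians are learned online in [9]. Lemma 4 is an elementary form of Dorronsoro's theorem [3], obtained by heat flow as in [8]. It says that a Lipschitz map is nearly affine at most points and scales.

The main difficulty is that the method chooses its own points, and in high dimension these might all be exceptional. Lemma 3 excludes this. It combines a determinant cancellation familiar from Ramer's theorem [12] with the idea, known from adaptive data analysis [4], that noise makes earlier decisions insensitive to the data.

**2. Convergence analysis for equation (3).** Fix an orthonormal basis $(e_j)$ of $H$. Let $P_m$ be the orthogonal projection onto the span of $e_1,\dots,e_m$, and let $Q_m=I-P_m$. If $\dim H<\infty$, indices are cut off at $\dim H$. The Hilbert–Schmidt norm is written $\|\cdot\|_2$.

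For a Lipschitz map $f$ from $H$ to a Hilbert space put

$$[f]=\sup_g\ \operatorname{ess\,sup}\|(f\circ g)'\|_2,$$

where $g$ runs over all nonexpansive maps $\mathbb R^m\to H$, $m\ge1$. The derivatives exist almost everywhere by Rademacher's theorem. Directly from the definition, $[\cdot]$ is subadditive and

$$\begin{gathered}\operatorname{Lip}f\le[f],\qquad [f_1\circ f\circ f_2]\le\operatorname{Lip}f_1\,[f]\,\operatorname{Lip}f_2,\qquad [P_df]\le\sqrt d\,\operatorname{Lip}f,\\ [Bf]\le\sup\|B\|_2\operatorname{Lip}f+\sup\|f\|\,[B].\end{gathered}\tag{4}$$

In the last rule $B$ is a map with values in the Hilbert–Schmidt operators.

In this section $T:H\to H$ is a *contraction of Hilbert–Schmidt type*. This means that for some $q\in(0,1)$, $d\in\mathbb N$ and $\kappa,\alpha>0$,

$$\operatorname{Lip}T\le q,\qquad [Q_dT]\le\delta,\qquad \operatorname{Lip}(Q_mT)\le\kappa m^{-\alpha}\quad(m\ge1), \tag{5}$$

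where $\ell=1/(1-q)$ and $\delta=1/(32\ell^2)$. The second condition holds for large $d$ whenever $[Q_dT]\to0$. The random right-hand side is

$$y=\bar y+\sum_jt_jU_je_j,\qquad t_j\ge\tau j^{-\beta},\qquad \sum_j t_j^2<\infty. \tag{6}$$

Here $\bar y\in H$ and $\tau,\beta>0$ are arbitrary, and the $U_j$ are independent and uniform on $[-1,1]$.

Fix $R\ge1$, and let $\mathcal A$ be the event $\|T(y)\|\le R$. It is the whole probability space if $R$ is large. The letter $C$ denotes constants depending only on $q,d,\kappa,\alpha,\tau,\beta,R$.

Write $P=P_d$, $Q=Q_d$ and $\Psi=I-T$. Then $\Psi$ is bijective, $\operatorname{Lip}\Psi\le2$, $\operatorname{Lip}\Psi^{-1}\le\ell$ and $[T]\le2\sqrt d$. The solution of (3) is $z^*=\Psi^{-1}(y)$.

*The method.* Start from $z_1=y$ and $\rho_1=R$. Stage $s=0,1,\dots$ consists of the steps $k$ with $n\le k<2n$, where $n=2^s$. In this stage put

$$\sigma_s=\min\Big\{\frac{\delta}{100\,\ell\sqrt d},\ \frac{(s+1)^4}{\sqrt n}\Big\},\qquad \eta_s=\frac{\sigma_s}{8(s+1)},\qquad \rho_{k+1}=\sigma_s\rho_k. \tag{7}$$

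Let $p_s$ be the least positive integer with $16\ell q^{p_s}\le\sigma_s$. Let $m_s$ be the least integer $m\ge d$ with $\kappa m^{-\alpha}\le1/n$. Define the closed convex set of operators

$$\mathcal B_s=\{B:\ Q_{m_s}B=0,\ \|PB\|_2\le\ell\sqrt d,\ \|QB\|_2\le\ell\delta\}.$$

For each dyadic interval $\Delta\subseteq[n,2n)$ of length at least one we keep an operator $W_\Delta$, equal to zero when the stage begins. Each $k$ lies in $s+1$ such intervals. The family $W=(W_\Delta)$ has norm $\|W\|^2=\sum\|W_\Delta\|_2^2$.

Let $\pi$ be the metric projection onto the unit ball of $H$, and write $(v\otimes r)x=\langle r,x\rangle v$. Let $\xi_k,\xi_k'$ be uniform in the unit ball of $PH$, and let $\theta_k$ be uniform on $[3/4,1]$. These variables are independent of each other and of $y$. With $r_k=y-\Psi(z_k)$, step $k$ is as follows.

(i) Project $W$ onto the convex set $\{W:\sum_{\Delta\ni k}W_\Delta\in\mathcal B_s\}$. Then put $B_k=\sum_{\Delta\ni k}W_\Delta$.

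(ii) Put $\hat r_k=\pi(r_k/\rho_k)$ and

$$c_k=y+T(z_k)+\rho_kB_k\hat r_k,\qquad \tilde z_{k+1}=c_k+\tfrac18\rho_{k+1}\xi_k. \tag{8}$$

If $\|y-\Psi(\tilde z_{k+1})\|\le\theta_k\rho_{k+1}$, the step *succeeds* and $z_{k+1}=\tilde z_{k+1}$.

(iii) Otherwise the step *fails*. Obtain $w_k$ from $z_k$ by $p_s$ iterations of $z\mapsto y+T(z)$, and put

$$z_{k+1}=w_k+\tfrac18\rho_{k+1}\xi_k',\qquad \hat w_k=\pi\big(16(w_k-c_k)/\rho_{k+1}\big).$$

Add $\eta_s\,\hat w_k\otimes\hat r_k$ to every $W_\Delta$ with $\Delta\ni k$.

A successful step costs one evaluation of $T$, and a failed step costs $p_s$ more. All operators have finite rank. The projection in (i) is explicit: truncate and rescale the sum so as to project it onto $\mathcal B_s$, and share the change equally among its $s+1$ terms.

We first bound the number $M_s$ of failures in stage $s$.

LEMMA 1. *Suppose that $\|T(y)\|\le R$. Then $\|r_k\|\le\rho_k$ and $\|z_k-z^*\|\le\ell\rho_k$ for all $k$. Moreover, let $W^*$ be any family such that $A_k=\sum_{\Delta\ni k}W^*_\Delta\in\mathcal B_s$ for $n\le k<2n$. Then*

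$$M_s\le\frac{64(s+1)}{\sigma_s^2}\|W^*\|^2+\frac{16}{\sigma_s}\sum_{k=n}^{2n-1}\nu_k,\qquad \nu_k=\frac{\|T(z^*)-T(z_k)-A_kr_k\|}{\rho_k}. \tag{9}$$

*Proof.* We have $r_1=T(y)$. Suppose that $\|r_k\|\le\rho_k$. Then $\|z_k-z^*\|\le\ell\rho_k$. A success gives $\|r_{k+1}\|\le\rho_{k+1}$ by definition. After a failure, $\|w_k-z^*\|\le\rho_{k+1}/16$, so $\|r_{k+1}\|\le2(\frac1{16}+\frac18)\rho_{k+1}$. This proves the first assertion and shows that $\hat r_k=r_k/\rho_k$.

At a failure, $\|\tilde z_{k+1}-z^*\|>\frac38\rho_{k+1}$. Hence $\|c_k-z^*\|>\frac14\rho_{k+1}$ and $\|w_k-c_k\|>\frac3{16}\rho_{k+1}$. Thus $\hat w_k$ is the unit vector in the direction $w_k-c_k$, and $\langle\hat w_k,z^*-c_k\rangle\ge\rho_{k+1}/8$. Since $z^*-c_k=T(z^*)-T(z_k)-B_kr_k$, we obtain

$$\langle\hat w_k,(A_k-B_k)\hat r_k\rangle\ge\sigma_s/8-\nu_k.$$

The update in (iii) therefore lowers $\|W-W^*\|^2$ by at least

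$$2\eta_s(\sigma_s/8-\nu_k)-(s+1)\eta_s^2=\eta_s(\sigma_s/8-2\nu_k).$$

The projections in (i) do not increase this quantity, and its initial value is $\|W^*\|^2$. Summing over the failures gives (9). ∎

The *record* $\omega_j$ of the step producing $z_j$ consists of its threshold, its outcome (success or failure), the vector $P\tilde z_j$ and, after a failure, the vector $Pz_j$. Given any sequence of records and any $y\in H$, we can *replay* the method: we use the same formulas, but impose the recorded outcomes and $P$-components. Replaying an actual run at its own $y$ reproduces that run.

LEMMA 2. *Fix a sequence of records, and regard the replay as a function of $y\in H$. Then $v_k=Q(z_k-y)$ satisfies $[v_k]\le1/(4\ell)$. The maps $c_k$, $w_k$ and $y-\Psi(\tilde z_{k+1})$ have Lipschitz constants at most $L_1=14\ell\sqrt d$.*

*Proof.* We show by induction that

$$[v_k]\le\frac1{4\ell},\qquad \rho_k[B_k]\le\delta. \tag{10}$$

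Both quantities vanish for $k=1$. Assume (10) up to index $k$. Since $z_1=y$ and $Pz_k$ is constant for $k\ge2$, we have $\operatorname{Lip}z_k\le5/4$ and $\operatorname{Lip}r_k\le4$. Also $Qr_k=QT(z_k)-v_k$, so $[r_k]\le5\sqrt d$. By (4), (8) and $B_k\in\mathcal B_s$,

$$[Q(c_k-y)]\le2\delta+4\ell\delta+\delta\le\frac1{4\ell},\qquad [c_k-y]\le4\sqrt d+8\ell\sqrt d+\delta\le13\ell\sqrt d.$$

All iterates leading to $w_k$ are $2\ell$-Lipschitz, because $1+2q\ell\le2\ell$. Hence

$$[Q(w_k-y)]\le2\ell\delta\le\frac1{4\ell},\qquad [w_k-y]\le4\ell\sqrt d.$$

These estimates give the bound on $[v_{k+1}]$ and the three Lipschitz bounds. They also give

$$[\hat w_k\otimes\hat r_k]\le[\hat w_k]+[\hat r_k]\le280\,\ell\sqrt d/\rho_{k+1}.$$

The projections in (i) are nonexpansive, and $\sum_{j\le k+1}\rho_j^{-1}\le2/\rho_{k+1}$. If $k+1$ belongs to the same stage as $k$, summing over the updates of this stage yields

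$$[B_{k+1}]\le\sqrt{s+1}\,[W]\le\frac{560(s+1)\eta_s\ell\sqrt d}{\rho_{k+1}}=\frac{70\sigma_s\ell\sqrt d}{\rho_{k+1}}\le\frac{\delta}{\rho_{k+1}}.$$

Otherwise $B_{k+1}=0$. ∎

Now fix a stage $s$, put $m=m_s$, and identify $P_mH$ with $\mathbb R^m$. Write $y=a+b$ with $a=P_my$, and condition on $b$. Then $a$ is uniform in a box $\Omega$ with half-sides $t_1,\dots,t_m$.

Let $\Omega^+$ be the concentric box enlarged by the factor $1+1/m$, so that $|\Omega^+|\le e|\Omega|$. Let $\|\cdot\|_*$ be the $L^2$ norm for normalized Lebesgue measure on $\Omega^+$, with matrices measured by $\|\cdot\|_2$.

We have $m\le Cn^{1/\alpha}$ and $\rho_n\le2^{1-n}R$. Hence there is $s_1$, with $3\le s_1\le C$, such that for $s\ge s_1$ the box $\Omega^+$ contains the closed $\rho_n$-neighborhood of $\Omega$ and $\sigma_s=(s+1)^4/\sqrt n$.

The next lemma says that the iterates do not concentrate on small sets. Its constant does not depend on $m$.

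LEMMA 3. *Let $s\ge s_1$ and $n\le k<2n$. There is an event $\mathcal E\subseteq\mathcal A$ with $\Pr(\mathcal A\setminus\mathcal E)\le C/\sqrt n$ such that, for every Borel function $\varphi\ge0$ on $\Omega^+$,*

$$\mathbb E\big[\varphi(P_m\Psi(z_k));\,\mathcal E\big]\le C\|\varphi\|_*. \tag{11}$$

*Proof. Step 1: the law of the records.* Define a measure $\lambda$ on sequences of records as follows. Use the uniform law for thresholds and counting measure for outcomes. For each vector in $\omega_j$ use Lebesgue measure on $PH$ divided by the volume of a ball of radius $\rho_j/8$.

Call a sequence *admissible for $y$* if, in its replay at $y$, every outcome agrees with the test in (ii), and every vector in $\omega_j$ lies within $\rho_j/8$ of its center $Pc_{j-1}$ or $Pw_{j-1}$. These centers depend only on $y$ and on earlier records.

The method is defined for every $y\in H$, and the law of $(\omega_2,\dots,\omega_j)$ is the restriction of $\lambda$ to the admissible sequences. In particular,

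$$\lambda\{(\omega_2,\dots,\omega_j)\text{ admissible for }y\}=1\qquad(y\in H). \tag{12}$$

*Step 2: the event $\mathcal E$.* Let $\mathcal E$ be the part of $\mathcal A$ on which, for every $j\le k-2$:

- the vectors in $\omega_j$ are farther than $L_1\rho_k$ from the boundaries of their balls;
- the two sides of the test for $\tilde z_j$ differ by more than $L_1\rho_k$.

The perturbations and thresholds are uniform, and each threshold is independent of the residual it tests. Hence

$$\Pr(\mathcal A\setminus\mathcal E)\le C\sum_{j\le k-2}\frac{\rho_k}{\rho_j}\le\frac{C(s+1)^8}{n}\le\frac C{\sqrt n}.$$

By Lemma 2, on $\mathcal E$ the sequence $\omega^-=(\omega_2,\dots,\omega_{k-2})$ is admissible for every $y'$ with $\|y'-y\|\le\rho_k$.

*Step 3: two changes of variables.* Let $u=Pz_k$ be the last recorded vector, and let $\omega'$ collect the other entries of $\omega_{k-1},\omega_k$. Split $a=a'+a''$ with $a'=Pa$. Fix $\omega^-,\omega',a'$. In the replay,

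$$z_k=u+a''+b+v_k,$$

and $v_k$ does not depend on $u$. Consider $X=P_m(v_k-T(z_k))$ as a function of $u+a''\in\mathbb R^m$. Lemma 2 gives

$$\operatorname{Lip}X\le q+\frac1{2\ell}=1-\frac1{2\ell},\qquad \|X'\|_2\le3\sqrt d\quad\text{a.e.}$$

The operator $P-Q$ is an isometry. Therefore both maps

$$Y_+=u+a''+X,\qquad Y_-=u+a''+(P-Q)X$$

are bi-Lipschitz bijections of $\mathbb R^m$. Note that $Y_+=P_m\Psi(z_k)$ and $Y_--a=(P-Q)(Y_+-a)$. In an actual run, on $\mathcal A$, it follows that

$$\|Y_\pm-a\|=\|P_mr_k\|\le\rho_k. \tag{13}$$

Let $D_\pm>0$ be the Jacobian determinants of $Y_\pm$. For a matrix $E$ with $\|E\|<1$, the logarithmic series gives

$$|\ln\det(I+E)-\operatorname{tr}E|\le\frac{\|E\|_2^2}{1-\|E\|}.$$

The traces of $X'$ and $(P-Q)X'$ may be large. Their sum, however, is $2\operatorname{tr}(PX')$, whose modulus is at most $2d$. Thus

$$D_+D_-\ge1/C. \tag{14}$$

*Step 4: integration.* We claim that, for either sign and every Borel function $\chi\ge0$,

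$$\mathbb E[\chi(Y_\pm)D_\pm;\,\mathcal E]\le\frac C{|\Omega|}\int_{\Omega^+}\chi(Y)\,dY. \tag{15}$$

By Step 1, the left side is an integral with respect to $|\Omega|^{-1}da\,d\lambda$. Put $Y=Y_\pm$ and $y'=Y+b$. By (13), Step 2 and Lemma 2, the following hold on the domain of integration:

- $Y\in\Omega^+$ and $\|a'-PY\|\le\rho_k$;
- $\omega^-$ is admissible for $y'$;
- each vector in $\omega'$ that belongs to $\omega_j$ lies within $(L_1+1)\rho_j$ of its center in the replay at $y'$.

These conditions involve only $Y,a',\omega^-,\omega'$. We keep them and discard all other restrictions. For fixed $\omega^-,\omega',a'$ we substitute $dY=D_\pm\,du\,da''$.

Now fix $Y$. The integral over $a'$, together with the normalizing factor of $u$, contributes $8^d$. The entry $\omega'$ contains two outcomes, two thresholds and at most three vectors; integrating them from last to first contributes at most $C$. The integral over $\omega^-$ contributes $1$, by (12). This proves (15).

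Finally, (14), the Cauchy–Schwarz inequality and (15) give

$$\mathbb E[\varphi(Y_+);\mathcal E]\le C\,\mathbb E[\varphi(Y_+)^2D_+;\mathcal E]^{1/2}\,\mathbb E[D_-;\mathcal E]^{1/2}\le C\|\varphi\|_*.\qquad∎$$

LEMMA 4. *Let $f:\Omega^+\to\mathbb R^m$ be Lipschitz, with $\|f'\|_2\le\Lambda$ a.e. Extend $f$ to $\mathbb R^m$ by repeated reflection in the faces. With $\gamma$ a standard Gaussian vector in $\mathbb R^m$, put*

$$f_k(a)=\mathbb E_\gamma f(a+\rho_k\gamma),\qquad \varphi_k(a)=\rho_k^{-1}\|f(a)-f_k(a)\|,$$

$$\psi_k(a)=\rho_k^{-1}\big(\mathbb E_\gamma\|f(a+\rho_k\gamma)-f(a)-\rho_kf_k'(a)\gamma\|^2\big)^{1/2}.$$

*Then, with an absolute constant $C_0$ and for any disjoint intervals $[k_i,l_i]$,*

$$\sum_k(\|\varphi_k\|_*^2+\|\psi_k\|_*^2)\le C_0\Lambda^2,\qquad \sum_i\|f'_{l_i}-f'_{k_i}\|_*^2\le\Lambda^2. \tag{16}$$

*Moreover,*

$$\|f_k(a+h)-f(a)-f_k'(a)h\|\le2\rho_k\psi_k(a)\qquad(\|h\|\le\rho_k). \tag{17}$$

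*Proof.* The extension is periodic. By symmetry, the norms in (16) can be computed over a period. Write $f(a)=\sum_\zeta\hat f(\zeta)e^{i\langle\zeta,a\rangle}$. Then $\sum\|\zeta\|^2\|\hat f(\zeta)\|^2\le\Lambda^2$.

Put $x_k=\rho_k\|\zeta\|$. By Parseval's identity, the weights of $\|\hat f(\zeta)\|^2$ in $\|\varphi_k\|_*^2$ and $\|\psi_k\|_*^2$ are

$$\rho_k^{-2}\big(1-e^{-x_k^2/2}\big)^2\quad\text{and}\quad\rho_k^{-2}\,\mathbb E\big|e^{ix_k\gamma_1}-1-ix_k\gamma_1e^{-x_k^2/2}\big|^2.$$

Both are at most an absolute constant times $\|\zeta\|^2\min(x_k^2,x_k^{-2})$. Since $x_{k+1}\le x_k/2$, summing over $k$ gives the first bound in (16).

The numbers $e^{-x_k^2/2}$ increase with $k$ and lie in $[0,1]$. The squares of their increments over disjoint intervals therefore sum to at most $1$. This gives the second bound.

The vector in (17) equals

$$\mathbb E_\gamma\Big[\big(f(a+\rho_k\gamma)-f(a)-\rho_kf_k'(a)\gamma\big)\,e^{\langle h,\gamma\rangle/\rho_k-\|h\|^2/(2\rho_k^2)}\Big].$$

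The exponential factor has $L^2$ norm at most $\sqrt e$, and (17) follows. ∎

We can now prove the main result. Let $z^{[N]}$ be the last iterate completed within $N$ evaluations of $T$. Let $N(\varepsilon)$ be the number of evaluations used until the guaranteed error bound $\ell\rho_k$ is at most $\varepsilon$.

THEOREM 1. *Let $T$ satisfy (5).*

(a) *For every $y$ with $\|T(y)\|\le R$, the method converges to $z^*$, and $N(\varepsilon)\le C\ln(1/\varepsilon)$ for $\varepsilon\le1/2$.*

(b) *Let $y$ have the law (6). There is a random variable $\Gamma\ge1$ with $\mathbb E[\ln\Gamma;\mathcal A]\le C$ such that, on $\mathcal A$,*

$$\|z^{[N]}-z^*\|\le\Big(\frac{\Gamma\ln^4N}{\sqrt N}\Big)^N\qquad(N\ge2). \tag{18}$$

(c) *Under the same law, almost surely on $\mathcal A$,*

$$N(\varepsilon)\le(2+o(1))\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\qquad(\varepsilon\to0). \tag{19}$$

*The same bound holds for $\mathbb E[N(\varepsilon);\mathcal A]$, with an $o(1)$ term depending only on $\varepsilon$ and $q,d,\kappa,\alpha,\tau,\beta,R$.*

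*Proof.* A step of stage $s$ costs at most $1+p_s\le C\ln(1/\sigma_s)$ evaluations and multiplies $\rho_k$ by $\sigma_s$. With Lemma 1 and (7), this gives (a).

The remaining parts rest on the estimate

$$\mathbb E[M_s;\mathcal A]\le C\,2^s(s+1)^{-4}. \tag{20}$$

For $s<s_1$ it follows from $M_s\le2^s$. Let $s\ge s_1$, and condition on $b$ as above. Put $S=T\circ\Psi^{-1}$ and apply Lemma 4 to

$$f(a)=P_mS(a+b).$$

By (4) and (5), $f'P_m\in\mathcal B_s$ almost everywhere, so we may take $\Lambda=2\ell\sqrt d$. Reflection and averaging preserve membership in $\mathcal B_s$. Hence $A_k=f_k'(a)P_m\in\mathcal B_s$.

Define $W^*_{[n,2n)}=A_n$. For any other dyadic interval $\Delta$, with parent $\hat\Delta$, put $W^*_\Delta=A_{\min\Delta}-A_{\min\hat\Delta}$. Then $\sum_{\Delta\ni k}W^*_\Delta=A_k$. Left halves contribute zero. For right halves of a given length, the intervals $[\min\hat\Delta,\min\Delta]$ are disjoint. So (16) gives

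$$\mathbb E\|W^*\|^2\le e(s+1)\Lambda^2. \tag{21}$$

Next we estimate $\nu_k$ on $\mathcal A$. Put $y_k=\Psi(z_k)=y-r_k$ and $a_k=P_my_k\in\Omega^+$. Then $T(z^*)=S(y)$ and $T(z_k)=S(y_k)$. By the choice of $m$,

$$\|Q_m(S(y)-S(y_k))\|\le\ell\rho_k/n.$$

Whether step $k-1$ succeeded or failed, $Q_m(z_k-y)=Q_mT(z')$ for a point $z'$ with $\|z'-z^*\|\le\ell\rho_{k-1}$. Here we used $Q_mB_{k-1}=0$. Consequently $Q_mr_k=Q_m(T(z_k)-T(z'))$, and

$$\|P_mS(y_k)-f(a_k)\|\le\ell\|Q_mr_k\|\le2\ell^2\rho_{k-1}/n\le C\rho_k/\sqrt n.$$

Combining these two bounds with (17), for $h=a_k-a=-P_mr_k$, we get

$$\nu_k\le C/\sqrt n+\varphi_k(a_k)+2\psi_k(a).$$

We also have $\nu_k\le C$ everywhere on $\mathcal A$, which we use outside the event of Lemma 3. That lemma gives

$$\mathbb E[\nu_k;\mathcal A]\le C\big(n^{-1/2}+\|\varphi_k\|_*+\|\psi_k\|_*\big).$$

By (16) and the Cauchy–Schwarz inequality, the sum of these expectations over the stage is at most $C\sqrt n$. Inserting this and (21) into (9), we find

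$$\mathbb E[M_s;\mathcal A]\le C(s+1)^2\sigma_s^{-2}+C\sqrt n\,\sigma_s^{-1}\le Cn(s+1)^{-4}.$$

The constant does not depend on $b$, so (20) holds unconditionally.

Put $Z=\sum_s(s+1)2^{-s}p_sM_s$. Since $p_s\le C(s+1)$, (20) gives $\mathbb E[Z;\mathcal A]\le C$. For $k\ge2$, the initial evaluation and the first $k$ steps together cost at most

$$1+k+\sum_{2^s\le k}p_sM_s\le1+k+\frac{Zk}{\log_2k}. \tag{22}$$

By (7), $\ln(1/\rho_k)=(\frac12+o(1))k\ln k$. Together with (22), this proves (c).

For (b), let $z^{[N]}=z_k$. Then $0\le N-k\le1+ZN/\log_2N$ by (22). All ratios $\rho_{j+1}/\rho_j$ with $j<N$ are at least $1/(C\sqrt N)$, so $\rho_k\le e^{C(1+Z)N}\rho_N$. Finally,

$$\rho_N\le R\prod_{j<N}(\log_22j)^4\sqrt{2/j}\le\big(CN^{-1/2}\ln^4N\big)^N.$$

Lemma 1 now gives (18) with $\ln\Gamma=C(1+Z)$. ∎

REMARK 1. The method does not use the law of $y$. We may take for $R$ the least positive integer with $R\ge\|T(y)\|$. The method then converges for every $y$, and a countable union over $R$ shows that (19) holds almost surely. Since $\bar y$ is arbitrary, the exceptional right-hand sides form a Haar null set.

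REMARK 2. The almost sure statements also hold if the $U_j$ in (6) are standard Gaussian. Such a variable is the product of a uniform variable and an independent chi variable $\chi_j$ with three degrees of freedom. Almost surely $\inf_j j\chi_j>0$ and $\sum t_j^2\chi_j^2<\infty$, so we may condition on $(\chi_j)$.

We give three classes of generalized equations to which Theorem 1 applies. In each, $x^*$ is the image of $z^*$ under a Lipschitz map, so the error bounds carry over.

EXAMPLE 1. Every contraction $T=K\circ\Phi$, with $K$ Hilbert–Schmidt and $\Phi$ Lipschitz, satisfies (5). Take as basis the left singular vectors of $K$ in decreasing order, interlaced with a basis of $\ker K^*$. Then $[Q_dT]\le\|Q_dK\|_2\operatorname{Lip}\Phi\to0$ and $\|Q_mK\|=O(m^{-1/2})$.

Consider now the semilocal setting of [1]. Let $M=F'(x_0)$, and let $M+G$ be strongly monotone with modulus $\mu>0$. Suppose that

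$$\|F'(x)-M\|\le\mu L_0\|x-x_0\|\quad\text{on the closed ball }\bar U(x_0,r),\qquad L_0r<1.$$

Suppose also that on this ball $M-F$ is a Lipschitz map followed by a Hilbert–Schmidt operator, as for Hammerstein operators with square integrable kernel. With $\Pi$ the projection onto the ball, $T=(M-F)\circ\Pi\circ J$ satisfies (5) with $q=L_0r$.

Put $\eta=\mu^{-1}\operatorname{dist}(y,F(x_0)+G(x_0))$. Since $\operatorname{Lip}J\le1/\mu$, the fixed point satisfies $\|J(z^*)-x_0\|\le\eta+L_0r^2/2$. Hence $J(z^*)$ solves (1) whenever $\eta+L_0r^2/2\le r$. This inequality has a solution $r<1/L_0$ as soon as $2L_0\eta<1$. The Lipschitz condition on $F'$ used in [1] is not needed.

EXAMPLE 2. Let $0<\mu_1\le\mu_2\le\cdots$ grow at most polynomially, with $\sum\mu_j^{-2}<\infty$. Let $V\subseteq H$ be the space with norm $\|x\|_V^2=\sum\mu_j\langle x,e_j\rangle^2$. Suppose that $G$ is maximal monotone, has domain in $V$, and satisfies

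$$\langle g-g',x-x'\rangle\ge\|x-x'\|_V^2\qquad(g\in G(x),\ g'\in G(x')).$$

Let $F:H\to H$ be any monotone $L$-Lipschitz operator.

Choose $c>0$ with $2c\mu_1\ge L^2$. Put $J=(cI+G)^{-1}$ and $Ke_j=(c+\mu_j)^{-1/2}e_j$. The hypothesis on $G$ gives $\|K^{-1}(Jz-Jz')\|\le\|K(z-z')\|$. Thus $J=K\circ\Phi\circ K$ with $\Phi$ nonexpansive on $H$. Equation (1) becomes

$$z=Ky+T(z),\qquad T=K\circ(cI-F)\circ K\circ\Phi,\qquad x=K\Phi(z).$$

Hölder's inequality for the Schatten norm $\|\cdot\|_4$ and the monotonicity of $F$ give

$$\operatorname{Lip}T\le\frac{\sqrt{c^2+L^2}}{c+\mu_1}<1,\qquad [Q_dT]\le\|Q_dK\|_4\sqrt{c^2+L^2}\,\|K\|_4\to0.$$

Also $\operatorname{Lip}(Q_mT)=O(m^{-1/4})$, so (5) holds. The vector $Ky$ again has a law of the form (6). All evaluation points lie in the range of $K$, so each evaluation of $T$ is one call of $J$ and one call of $F$.

For instance, let $H=L^2(\mathcal O)$ and $V=H^1_0(\mathcal O)$, with $\mathcal O\subset\mathbb R^D$ open and bounded. The Dirichlet eigenvalues satisfy $\mu_j\asymp j^{2/D}$, so the summability condition holds for $D\le3$. We may take

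$$G=\partial\Big(\tfrac12\int_{\mathcal O}|\nabla x|^2+\phi(x)\Big)$$

with any proper convex lower semicontinuous $\phi$ on $V$. This includes obstacles, gradient constraints and total variation terms. A conforming discretization adds the indicator of a subspace to $\phi$. This leaves $q,d,\kappa,\alpha$ unchanged, so for given $R$ the bounds of Theorem 1 do not depend on the mesh.

EXAMPLE 3. Let $G$ be any maximal monotone operator. Let $F=cI+A$, where $c>0$, $Ae_j=\lambda_je_j$, and $(\lambda_j)$ is nonnegative, nonincreasing and square summable. With $J=(cI+G)^{-1}$, the map $\Phi=2cJ-I$ is nonexpansive. For $x=J(z)$, equation (1) reads

$$z=2c(2cI+A)^{-1}y-(2cI+A)^{-1}A\,\Phi(z).$$

This is of the type in Example 1, and the new right-hand side has a law of the form (6). The example covers Tikhonov-regularized least squares and linear-quadratic control problems whose normal operator $A$ is Hilbert–Schmidt, with an arbitrary convex penalty.

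**3. Lower bounds for equation (3).** In this section a *method* is any measurable, possibly randomized, rule of the following kind. It knows $y$ and chooses query points one after another. At each point it receives information determined by the germ of $T$ there, such as the value, derivatives or generalized Jacobians. Its output after $N$ queries is again denoted by $z^{[N]}$.

The problems constructed below are instances of (1) with $F=I-T$ strongly monotone and $G=0$.

THEOREM 2. *Let $y$ have the law (6), and fix a method.*

(a) *There is a map $T(z)=\phi(\langle z,e_1\rangle)e_1$ with $\operatorname{Lip}\phi\le1/3$ such that, almost surely,*

$$\|z^{[N]}-z^*\|\ge N^{-(1/2+o(1))N}.$$

(b) *Let $\dim H=\infty$, $\alpha>0$ and $Ke_j=\frac12j^{-\alpha}e_j$. There is a nonexpansive map $\Phi$ such that, for $T=K\circ\Phi$, almost surely,*

$$\|z^{[N]}-z^*\|\ge N^{-(\alpha+o(1))N}.$$

*Proof.* We choose $T$ at random and prove the bounds for almost every fixed $y$. Fubini's theorem then provides a fixed $T$. *Round $N$* consists of two points, the output $z^{[N-1]}$ and the $N$th query. Both are determined by the first $N-1$ answers and the random choices of the method.

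(a) Only the first coordinate matters, so let $H=\mathbb R$. For $j\ge0$ put

$$a_j=\frac1{4\sqrt{j+1}\,\ln(j+3)}.$$

Let $h_0=1$, and let $h_j/h_{j+1}$ be the least even integer not below $\ln(j+3)/a_j$. Then $\sum a_j^2<\infty$ and $h_j=j^{-(1/2+o(1))j}$.

Let $f_0(t)=t$. If $f_j$ has slope $1+\theta/4$ on a cell $E$ of the grid $h_j\mathbb Z$, put

$$f_{j+1}(t)=f_j(t)+\tfrac14a_j(1-\theta^2)U_E\operatorname{dist}(t,\partial E)\qquad(t\in E).$$

Here the $U_E$ are independent and uniform on $[-1,1]$. The new slope parameters $\theta\pm a_j(1-\theta^2)U_E$ stay in $(-1,1)$. Hence $f=\lim f_j$ has difference quotients in $[3/4,5/4]$. For $T=I-f^{-1}$ we have $\operatorname{Lip}T\le1/3$ and $z^*=f(y)$.

Let $E_j$ be the closed cell of level $j$ containing $y$, and let $\theta_j$ be its slope parameter. With $\tilde U_j=\pm U_{E_j}$, the sign being determined by $y$,

$$1-\theta_{j+1}^2=(1-\theta_j^2)\big(1-2a_j\theta_j\tilde U_j+O(a_j^2)\big).$$

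The martingale $\sum a_j\theta_j\tilde U_j$ is bounded in $L^2$ and so converges. Therefore $\inf_j(1-\theta_j^2)>0$ almost surely.

Put $b_j=\operatorname{dist}(y,\partial E_j)/h_j$. The digits of a uniform variable with respect to our grids are independent. Hence, for Lebesgue almost every $y$, the $b_j$ are equidistributed in $[0,1/2]$, and $b_j\ge j^{-2}$ for large $j$.

Let $\mathcal F_j$ be generated by the random choices of the method and by all $U_E$ except $U_{E_i}$, $i\ge j$. The interval $Z_j=f(E_j)=f_j(E_j)$ and the restriction of $T$ to its complement are $\mathcal F_j$-measurable. Let $N_j$ be the first round with a point in $Z_j$. The sequence $N_j$ is nondecreasing, and $N_j$ and both points of that round are $\mathcal F_j$-measurable.

The interval $Z_{j+1}$ lies within $2h_{j+1}$ of $f_{j+1}(y)$. Given $\mathcal F_j$, this value is uniform on an interval of length $\frac12a_j(1-\theta_j^2)b_jh_j$. Thus

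$$\Pr(N_{j+1}=N_j<\infty\mid\mathcal F_j)\le\min\Big\{1,\frac{16}{(1-\theta_j^2)\,b_j\ln(j+3)}\Big\}.$$

The arithmetic means of the right sides tend to zero. The strong law for bounded martingale differences gives $N_j\ge(1-o(1))j$ almost surely.

Hence, for every $\epsilon>0$ and all large $N$, the output $z^{[N]}$ lies outside $Z_j$ with $j=\lceil(1+\epsilon)N\rceil$. Its error is then at least $\frac34b_jh_j$. This proves (a).

(b) Split the coordinates into consecutive blocks $z^{(j)}\in\mathbb R^{D_j}$, where $D_j=\lceil3\log_2(j+1)\rceil$, $j\ge1$. The least diagonal entry of $K$ in block $j$ is $\lambda_j=j^{-\alpha+o(1)}$. Put

$$\chi_j=\frac1{(D_j+1)\sqrt{D_{j+1}}},\qquad h_1=1,\qquad h_{j+1}=\frac{\lambda_{j+1}\chi_jh_j}{4(D_j+1)}.$$

Then $h_j=j^{-(\alpha+o(1))j}$.

Consider $D_j+1$ partitions of $\mathbb R^{D_j}$ into cubes of side $h_j$, the $i$th being shifted by $ih_j/(D_j+1)$ in every coordinate. A given coordinate of a point is closer than $h_j/(2D_j+2)$ to the grid for at most one shift. So every point lies in one of these cubes at distance at least $h_j/(2D_j+2)$ from its complement.

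Summing over all these cubes $E$, define

$$\phi_j(t)=\chi_j\sum_E\operatorname{dist}(t,E^c)\,U_E,$$

with $U_E$ independent and uniform in $[-1,1]^{D_{j+1}}$. Each $\phi_j$ is nonexpansive. Hence so is the map given by $\Phi(z)^{(1)}=0$ and $\Phi(z)^{(j+1)}=\phi_j(z^{(j)})$.

The block $z^{*(j)}$ depends only on $y$ and $\phi_1,\dots,\phi_{j-1}$. Let $E_j$ be the first cube that contains it with the above margin. Condition on all random variables except $U_{E_j}$. The coordinates of $z^{*(j+1)}$ are then independent and uniform on intervals of length at least $4h_{j+1}$.

Let $N_j$ be the first round containing a point $z$ with $\|z^{(j)}-z^{*(j)}\|_\infty\le h_j$. The points of all rounds up to and including $N_j$ do not depend on $U_{E_j}$. Consequently,

$$\Pr\big(N_{j+1}\le\min(N_j,j)\big)\le2j\,2^{-D_{j+1}}\le2j^{-2}.$$

By the Borel–Cantelli lemma and induction, almost surely there is $j_0$ such that $N_j\ge j-j_0$ for all $j$. Therefore $\|z^{[N]}-z^*\|\ge h_{N+j_0+2}$. ∎

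REMARK 3. The map in (a) satisfies (5) with $d=1$. So the exponent $1/2$ in (18) and the constant $2$ in (19) are optimal, and stronger compactness does not improve them. They are also optimal within Example 2: take $G=\operatorname{diag}(\mu_j)$ and $F(x)=\mu_1(x_1-2\phi(x_1))e_1$, where $x_1=\langle x,e_1\rangle$.

For the class of maps $K\circ\Phi$ in (b), Theorems 1 and 2 show that the best exponent is exactly $1/2$ when $\alpha>1/2$, and at most $\alpha$ when $\alpha<1/2$. The dividing line is the one for $K$ to be Hilbert–Schmidt.

REMARK 4. We have not determined the best exponent for $\alpha\le1/2$, nor whether the logarithm in (18) is needed. The constants are independent of $\dim H$, but they grow rapidly with $d$ and $\ell$. The results concern the number of evaluations at high accuracy, and we make no claim about performance at ordinary working precision.
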